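# How Much Overfitting Do Sign Constraints Prevent in Monotonic Networks of Unlimited Width?

Claude

*Autonomous unpublished manuscript*

The estimator MSQUID of Kay and Ungar limits overfitting by constraining the signs of the weights in a network with one hidden layer. We determine what these constraints achieve when nothing else limits the network. The inputs are uniform on the $d$-dimensional cube, the noise is Gaussian, the true function lies in the model, and mean squared error is measured at the $n$ data points. With a linear output node and $d\to\infty$, there is a sharp threshold in the exponential growth rate of $n$, at $n\approx1.463^d$. Below it, almost every observation is interpolated. Above it, the error tends to zero for targets of bounded mean square. With a sigmoidal output node, the sample size required rises to between $d^{(1/4-o(1))d}$ and $d^{(1/2+o(1))d}$. For fixed $d$ and a linear output node, a fit to pure noise uses $\Theta(\log^d n)$ degrees of freedom. The worst-case error over bounded targets is then $\Theta(n^{-(d+1)/(2d+1)})$, an order that no estimator can improve.

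## Introduction

A network with enough hidden units can pass through every data point, so some restriction is needed to keep it from following the noise. Kay and Ungar (2000) proposed restricting the signs of the weights, which forces the network to be monotonic. They observed that their estimator, MSQUID, was as accurate with eight hidden units as with three, while an unconstrained network overfit. They credited the constraints with removing one degree of freedom per unit. Their constraints are stated for any number of inputs, but their experiments use one.

These observations raise the question of how far the protection extends. If the number of units and the size of the weights are left free, do the signs alone prevent overfitting, and with how much data? This article answers the question for uniformly distributed inputs. The answer depends strongly on the output sigmoid, which MSQUID includes but the appendix of Kay and Ungar omits for clarity.

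First, the estimate of unlimited width is defined. Second, its error is bounded from above and below, both for many inputs and for many observations. Third, two examples show where the lower bounds come from. Finally, related work is discussed. The formal statements and their proofs are in the Appendices.

## Defining the Estimate

Let $X_1,\dots,X_n$ be independent with the uniform distribution $\mu$ on $Q=[0,1]^d$. We observe $Y_i=g(X_i)+\xi_i$, where the $\xi_i$ are $N(0,s^2)$ and independent of each other and of the inputs. The noise level $s>0$ is fixed. Functions are identified with their values at the data. We write $P_n$ for the sample average, $\langle u,v\rangle_n=P_n(uv)$, and $\|u\|_n^2=\langle u,u\rangle_n$.

With $\sigma(z)=(1-e^{-z})/(1+e^{-z})$, a sign-constrained network is

$$F(x)=a_0+\sum_{j=1}^{n_h}a_j\,\sigma(w_j\cdot x+b_j),\qquad a_j\ge0,\quad w_j\in[0,\infty)^d\quad(j\ge1).\tag{1}$$

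Since $\sigma$ is odd, this is equivalent to the constraint of Kay and Ungar. MSQUID outputs $\sigma(F)$.

An *upper halfspace* is a set $H=\{x\in Q:w\cdot x\ge b\}$ with $w\in[0,\infty)^d$. Let $\mathcal M$ consist of the functions $a_0+\int 1_H\,d\nu(H)$, where $\nu$ is a finite nonnegative measure on upper halfspaces. It contains every continuous nondecreasing function of such a form $w\cdot x$, and hence every network in Eq. 1.

The values of $\mathcal M$ at the data form a polyhedral cone $K\subset\mathbb R^n$. Steep sigmoids approximate steps, so $K$ is the closure of the set of values given by Eq. 1 over all $n_h$. We study two estimates:

- With a linear output node, $\hat g=\Pi Y$, where $\Pi$ is the projection onto $K$. Its error is $R(g)=\mathbb E\|\hat g-g\|_n^2$.
- With a sigmoidal output node, $\hat g_\sigma$ is any point of the closure of $\sigma(K)$ nearest to $Y$.

Without the sign constraints, the first estimate would be $Y$, with error $s^2$. The second would be $\bar Y$, the data clipped to $[-1,1]$.

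Two standard properties of the projection will be used. For $F,g\in\mathcal M$,

$$\langle\xi,F\rangle_n\le\|\Pi\xi\|_n\|F\|_n,\qquad \|\hat g-g\|_n^2\le\langle\xi,\hat g-g\rangle_n\le\|\xi\|_n^2.\tag{2}$$

The first holds with equality at $F=\Pi\xi$.

Let $o$ be the center of $Q$. An *upper cap* is an upper halfspace, with strict inequality also allowed, that does not contain $o$. A *lower cap* is its reflection through $o$. Caps have volume at most $1/2$. Replacing each halfspace that contains $o$ by its complement writes any $F\in\mathcal M$ as

$$F=F(o)+F_+-F_-,\qquad F_\pm=\int1_H\,d\nu_\pm(H),\tag{3}$$

where $\nu_+$ and $\nu_-$ are nonnegative measures on upper and lower caps.

## Bounding the Error

### Many inputs

Define

$$\kappa=\frac12\int_0^\infty\Big(\frac1t-\frac1{e^t-1}\Big)^2dt\approx0.380,\qquad e^\kappa\approx1.463.\tag{4}$$

Fix $\delta>0$ and let $d\to\infty$. If $n\le e^{(\kappa-\delta)d}$, then $\hat g$ reproduces almost every observation exactly, and its error is asymptotically that of the unconstrained fit. If $n\ge e^{(\kappa+\delta)d}$, its error is exponentially small for all $g\in\mathcal M$ of bounded mean square. Appendix A proves both statements.

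The output sigmoid bounds the estimate, so one might expect it to help. In fact it makes the required sample size superexponential. For targets with values in $[-1,1]$, the estimate $\hat g_\sigma$ agrees asymptotically with the unconstrained fit whenever $n\le d^{(1/4-\delta)d}$. For targets in $\sigma(\mathcal M)$, its error tends to zero when $n\ge d^{(1/2+\delta)d}$. Appendix B proves this. The exact constant between $1/4$ and $1/2$ is not determined here.

### Many observations

Now fix $d$ and use a linear output node. For constant $g$, the number of degrees of freedom spent on noise is $nR(g)/s^2$. Appendix C shows that

$$nR(g)/s^2=\Theta(\log^d n).$$

This quantity equals the expected dimension of the smallest face of $K$ containing $\hat g$ (Meyer and Woodroofe, 2000; Amelunxen et al., 2014). By Carathéodory's theorem, the fit can therefore be written with $O(\log^dn)$ step units on average, however many units are available.

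Appendix D shows that the worst-case error over $\{g\in\mathcal M:|g|\le V\}$ has order $n^{-(d+1)/(2d+1)}$. No estimator has a smaller worst-case order, even if it knows $V$. Thus adding a weight penalty or selecting the width cannot improve this rate.

## Examples

### Isolated points

Suppose that $X_i$ is the only data point in some upper halfspace and also the only one in some reflected halfspace. One steep unit can then raise the fit at $X_i$ alone, and another can lower it. The constraints place no restriction on that fitted value. Below the threshold $e^{\kappa d}$, almost every point is of this kind.

### A thin shell

In high dimension, almost all of the data lie in a thin spherical shell. Points of the shell can be isolated from *one another* long after they cease to be isolated from the few remaining points. A network that fits the shell may take enormous values at those remaining points. With a linear output node, the squared error penalizes this. The output sigmoid caps the penalty, so sacrificing these points costs almost nothing.

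## Discussion

### Related work

For $d=1$, $\hat g$ is isotonic regression, and the orders $\log n$ and $n^{-2/3}$ are classical (Meyer and Woodroofe, 2000; Zhang, 2002). For $d\ge2$, Eq. 1 cannot approximate all monotonic functions (Daniels and Velikova, 2010; Mikulincer and Reichman, 2022). Our results show what is gained in exchange. For $d\ge3$, least squares over all monotonic functions has worst-case error $n^{-1/d}$ and, on a lattice, spends $n^{1-2/d}$ degrees of freedom on noise, up to logarithmic factors (Han et al., 2019).

The closest statistical work is that of Fang et al. (2021), who study the cone generated by orthant indicators on a lattice. For constant targets they give an upper bound of order $(\log n)^{3d/2}(\log\log n)^{(2d-1)/2}$ degrees of freedom. For the halfspace cone studied here, the upper and lower bounds match.

The closest work on networks is that of Gamarnik et al. (2021). They show that nonnegative output weights regularize a network of any width from polynomially many samples. Their networks have no bias terms, and each unit is active on a constant fraction of the inputs. Theorem 1 below shows that with free biases, least squares needs exponentially many samples even when all weights are nonnegative.

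Rates that avoid the curse of dimensionality are well known when the width or a norm is controlled explicitly (Barron, 1994; Bach, 2017). Siegel and Xu (2024) found the sharp entropy of the signed, norm-bounded class. The exponent in Theorem 4 is the one that entropy predicts, and Lemma 2 adapts their nearly orthogonal ridge functions. The new point is that the signs alone attain it. The argument for Theorem 4(c) follows the variational approach of Chatterjee (2014).

Dyer et al. (1992) showed that about $e^{2\kappa d}\approx2.14^d$ random points are needed for their convex hull to fill the cube. Lemma 1 is a one-sided form of their depth estimate; see also Brazitikos and Chasapis (2024). The main additional step in Theorem 1 is to rule out cancellation among arbitrarily many units once isolated points become rare. The boxes in Appendix C are in the spirit of the cap coverings of Bárány and Larman (1988). The shift estimate in Appendix B is a Gaussian analogue of the influence bound used by Bshouty and Tamon (1996).

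## Conclusions

For uniform inputs, Gaussian noise, targets in the model, and networks of unlimited width, the effect of the sign constraints on the error at the data points is as follows:

- With a linear output node, they begin to prevent overfitting at $e^{(\kappa+o(1))d}$ observations.
- With the output sigmoid of MSQUID, they need $d^{\Theta(d)}$ observations.
- With a linear output node and fixed $d$, they give the optimal worst-case rate for bounded targets without any tuning.

These results do not concern the rule by which Kay and Ungar select $n_h$. They show that some such additional control is necessary when there are many inputs and fewer than exponentially many observations.

## Notation

$d,\ n$ = numbers of inputs and observations

$\mu,\ P_n$ = uniform and empirical distributions on $Q$

$\mathcal M,\ K$ = model of unlimited width and its values at the data

$R(g)$ = mean squared error of $\hat g$ at the data

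$s^2$ = noise variance

$c,\ C$ = positive constants that may change from line to line

## Literature Cited

Amelunxen, D., M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the Edge: Phase Transitions in Convex Programs with Random Data," *Inf. Inference*, **3**, 224 (2014).

Bach, F., "Breaking the Curse of Dimensionality with Convex Neural Networks," *J. Mach. Learn. Res.*, **18**(19), 1 (2017).

Bárány, I., and D. G. Larman, "Convex Bodies, Economic Cap Coverings, Random Polytopes," *Mathematika*, **35**, 274 (1988).

Barron, A. R., "Approximation and Estimation Bounds for Artificial Neural Networks," *Machine Learning*, **14**, 115 (1994).

Brazitikos, S., and G. Chasapis, "Sharp Estimates for the Cramér Transform of Log-Concave Measures and Geometric Applications," preprint (2024).

Bshouty, N. H., and C. Tamon, "On the Fourier Spectrum of Monotone Functions," *J. ACM*, **43**, 747 (1996).

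Chatterjee, S., "A New Perspective on Least Squares under Convex Constraint," *Ann. Statist.*, **42**, 2340 (2014).

Daniels, H., and M. Velikova, "Monotone and Partially Monotone Neural Networks," *IEEE Trans. Neural Networks*, **21**, 906 (2010).

Dyer, M. E., Z. Füredi, and C. McDiarmid, "Volumes Spanned by Random Points in the Hypercube," *Random Struct. Algorithms*, **3**, 91 (1992).

Fang, B., A. Guntuboyina, and B. Sen, "Multivariate Extensions of Isotonic Regression and Total Variation Denoising via Entire Monotonicity and Hardy–Krause Variation," *Ann. Statist.*, **49**, 769 (2021).

Gamarnik, D., E. C. Kızıldağ, and I. Zadik, "Self-Regularity of Non-Negative Output Weights for Overparameterized Two-Layer Neural Networks," arXiv:2103.01887 (2021).

Han, Q., T. Wang, S. Chatterjee, and R. J. Samworth, "Isotonic Regression in General Dimensions," *Ann. Statist.*, **47**, 2440 (2019).

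Kay, H., and L. H. Ungar, "Estimating Monotonic Functions and Their Bounds," *AIChE J.*, **46**, 2426 (2000).

Li, Y., P. M. Long, and A. Srinivasan, "Improved Bounds on the Sample Complexity of Learning," *J. Comput. Syst. Sci.*, **62**, 516 (2001).

Lovász, L., and S. Vempala, "The Geometry of Logconcave Functions and Sampling Algorithms," *Random Struct. Algorithms*, **30**, 307 (2007).

Matoušek, J., *Geometric Discrepancy*, Springer, Berlin (1999).

Meyer, M., and M. Woodroofe, "On the Degrees of Freedom in Shape-Restricted Regression," *Ann. Statist.*, **28**, 1083 (2000).

Mikulincer, D., and D. Reichman, "Size and Depth of Monotone Neural Networks: Interpolation and Approximation," arXiv:2207.05275 (2022).

Siegel, J. W., and J. Xu, "Sharp Bounds on the Approximation Rates, Metric Entropy, and $n$-Widths of Shallow Neural Networks," *Found. Comput. Math.*, **24**, 481 (2024).

van der Vaart, A. W., and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York (1996).

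Zhang, C.-H., "Risk Bounds in Isotonic Regression," *Ann. Statist.*, **30**, 528 (2002).

## Appendix A: A Linear Output Node Gives a Sharp Threshold

**Theorem 1.** *For each $\delta>0$ there is $c=c(\delta,s)>0$ such that the following hold for all sufficiently large $d$.*

*(a) If $n\le e^{(\kappa-\delta)d}$, then for any $g$ and each $i$, $\hat g_i=Y_i$ with probability at least $1-e^{-cd}$. Moreover, $R(g)\ge s^2(1-e^{-cd})$.*

*(b) If $n\ge e^{(\kappa+\delta)d}$, then $R(g)\le e^{-cd}(1+\|g\|_{L^2(\mu)})$ for every $g\in\mathcal M$.*

Let $\Lambda(t)=\log\int_0^1e^{tu}du$ and $\lambda(t)=1/t-1/(e^t-1)$. Then $\Lambda'=1-\lambda$ and $\Lambda''(t)\le t^{-2}$. For $0<u<1$, let $t(u)\ge0$ solve $\Lambda'(t)=\max(u,1/2)$. Put

$$I(u)=u\,t(u)-\Lambda(t(u)),\qquad J(x)=\sum_{k=1}^dI(x_k).$$

**Lemma 1.** *Let $x\in(0,1)^d$. Some upper halfspace containing $x$ has volume at most $e^{-J(x)}$. Every such halfspace has volume at least $\frac1{10}e^{-J(x)-2\sqrt d}$.*

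**Proof.** Let $t_k=t(x_k)$ and $L(y)=\sum_k(t_ky_k-\Lambda(t_k))$. Then $e^L$ is the density of a log-concave probability measure $\tilde\mu$ on $Q$, and $L(x)=J(x)$. The halfspace $\{L\ge J(x)\}$ proves the first claim by Markov's inequality.

The mean of $\tilde\mu$ is coordinatewise at least $x$, so it lies in every upper halfspace $H$ containing $x$. A halfspace containing the mean of a log-concave distribution has probability at least $1/e$ (Lovász and Vempala, 2007). Under $\tilde\mu$, the function $L$ has mean $J(x)$ and variance $\sum_k t_k^2\Lambda''(t_k)\le d$. Chebyshev's inequality gives

$$\mu(H)=\int_He^{-L}d\tilde\mu\ge\Big(\frac1e-\frac14\Big)e^{-J(x)-2\sqrt d}.\qquad\blacksquare$$

The case $d=1$ gives $0\le I(u)\le-\log(1-u)$, so $I$ has a finite exponential moment. Since $I'(u)=t(u)$, two integrations by parts give

$$\int_0^1I(u)\,du=\int_{1/2}^1(1-u)t(u)\,du=-\int_0^\infty t\lambda\lambda'\,dt=\kappa.$$

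Hence, for each $\eta>0$, Chernoff's bound gives

$$\mu\{|J-\kappa d|>\eta d\}\le2e^{-c(\eta)d}.\tag{A1}$$

**Proof of Theorem 1(a).** By Lemma 1, the probability that $X_i$ is not alone in any upper halfspace is at most

$$\mu\{J<(\kappa-\delta/2)d\}+ne^{-(\kappa-\delta/2)d}.$$

This is exponentially small by Eq. A1, and the same holds after reflection. If $X_i$ is isolated in both directions, then $K$ contains the $i$th coordinate vector and its negative, so $\hat g_i=Y_i$. This event is independent of the noise, which gives the bound on $R(g)$. $\blacksquare$

**Proof of Theorem 1(b).** Put $\varepsilon=e^{-(\kappa+\delta/2)d}$. Call a cap *large* if its volume is at least $\varepsilon$, and *small* otherwise. Let $E_+$ and $E_-$ be the unions of the small upper and small lower caps, and let $E=E_+\cup E_-$. Lemma 1 and Eq. A1 give $\mu(E)\le e^{-cd}$.

*Step 1: a test function.* Define

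$$S(x)=\frac1d\sum_k\Big(x_k-\frac12\Big),\qquad T=S\,1_{Q\setminus E}+\tfrac12(1_{E_+}-1_{E_-}).$$

Then $|T|\le1/2$, and $T$ is odd under reflection. Also $T\ge0$ on $E_+$, $T\le0$ on $E_-$, and $T\ge S-1_{E_-}$ everywhere.

An upper cap $H$ meets each line parallel to an axis in an interval from some $z$ to $1$. On that line, $\int_z^1(u-\frac12)du=z(1-z)/2$ is half the variance of $1_H$. The Efron–Stein inequality bounds the variance of $1_H$ by the sum over axes of these average variances. Therefore

$$\int_HS\,d\mu\ge\frac{\mu(H)(1-\mu(H))}{2d}\ge\frac{\mu(H)}{4d}.$$

The set $H$ is increasing and $E_-$ is decreasing, so Harris's inequality gives $\mu(H\cap E_-)\le\mu(H)\mu(E_-)$. Thus $\int_HT\,d\mu\ge\mu(H)/(5d)$ for large $d$.

*Step 2: passing to the sample.* Li et al. (2001) prove the following for a class of $[0,1]$-valued functions of pseudo-dimension $D$. If

$$n\ge\frac{C}{\alpha^2\varepsilon}\Big(D\log\frac1\varepsilon+\log\frac1\eta\Big),$$

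then with probability at least $1-\eta$, every $f$ in the class satisfies $|P_nf-\mu f|\le\alpha(P_nf+\mu f+\varepsilon)$.

Apply this with $\alpha=d^{-2}$ and $\eta=e^{-d}$ to the classes $\{1_H\}$ and $\{(T+\frac12)1_H\}$, with $H$ ranging over all halfspaces. Both have $D\le d+1$, and the condition holds because $n\varepsilon\ge e^{\delta d/2}$. When $\mu(H)\ge\varepsilon$, each sample average differs from its mean by at most $4\mu(H)/d^2$. Using also Markov's inequality for $P_n(E)$, we obtain the following outside an event of probability $e^{-cd}$ that depends only on the inputs:

- $P_n(E)\le1/2$ and $|P_nT|\le4/d^2$.
- $P_n(H)\le2\mu(H)$ for every large cap.
- $\pm P_n(T1_H)\ge\mu(H)/(6d)$ for every large upper ($+$) or lower ($-$) cap.

*Step 3: excluding cancellation.* For $F$ as in Eq. 3, let $A$ be the integral of $\mu(H)$ over large caps with respect to $\nu_++\nu_-$. Small caps contribute nonnegatively to $\langle T,F\rangle_n$, whatever their weights. Hence

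$$\tfrac12\|F\|_n\ge\langle T,F\rangle_n\ge\frac A{6d}-\frac{4|F(o)|}{d^2}.$$

Only large caps are active outside $E$. Averaging over the data there gives $|F(o)|/2\le\|F\|_n+2A$. For large $d$, these two inequalities imply

$$|F(o)|+A\le Cd\,\|F\|_n.\tag{A2}$$

*Step 4: the noise.* Let $Z$ be the maximum of $|\langle\xi,1_{H\setminus E}\rangle_n|/\sqrt{P_n(H)}$ over halfspaces containing data. Given the inputs, this is the largest absolute value among at most $(n+1)^{d+1}$ centered Gaussians of variance at most $s^2/n$. Its conditional second moment is therefore at most $Cd\log n/n$.

Large caps satisfy $\sqrt{P_n(H)}\le\mu(H)\sqrt{2/\varepsilon}$, so

$$\langle\xi,F\rangle_n\le\|\xi1_E\|_n\|F\|_n+Z\sqrt{2/\varepsilon}\,\big(|F(o)|+A\big).$$

Take $F=\Pi\xi$ and apply Eq. A2. On the exceptional event, use $\|\Pi\xi\|_n\le\|\xi\|_n$. This gives

$$R(0)\le C\Big(e^{-cd}+\frac{d^3\log n}{n\varepsilon}\Big),$$

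which is exponentially small in $d$. For general $g\in\mathcal M$, Eq. 2 and $\|\hat g\|_n\le\|Y\|_n$ give

$$R(g)\le\mathbb E\langle\xi,\hat g\rangle_n\le\sqrt{R(0)}\,\big(\|g\|_{L^2(\mu)}+s\big).\qquad\blacksquare$$

## Appendix B: The Output Sigmoid Requires Superexponentially Many Observations

**Theorem 2.** *Fix $\delta>0$ and let $d\to\infty$.*

*(a) If $n\le d^{(1/4-\delta)d}$, then $\mathbb E\|\hat g_\sigma-\bar Y\|_n^2\to0$ uniformly over $|g|\le1$. In particular, for $g=0$ the error tends to $\mathbb E\min(\xi_1^2,1)>0$.*

*(b) If $n\ge d^{(1/2+\delta)d}$, then $\mathbb E\|\hat g_\sigma-g\|_n^2\to0$ uniformly over $g\in\sigma(\mathcal M)$.*

**Proof.** We use the bound $(2\pi er^2/d)^{d/2}$ on the volume of a ball of radius $r$. Write $\mathbf 1=(1,\dots,1)$.

(a) Let $G$ be the set of indices $i$ with these two properties:

- Both $|X_i|^2$ and $|\mathbf1-X_i|^2$ are within $\sqrt d\log d$ of $d/3$.
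- $|X_i-X_j|^2>2\sqrt d\log d$ for all $j\ne i$.

The first fails with probability $o(1)$ by Chebyshev's inequality. The second fails with probability at most $n(4\pi e\log d/\sqrt d)^{d/2}=o(1)$.

For distinct $i,j\in G$,

$$2X_i\cdot(X_i-X_j)=|X_i-X_j|^2+|X_i|^2-|X_j|^2>0.$$

Thus the upper halfspace $\{x:X_i\cdot x\ge|X_i|^2\}$ isolates $X_i$ within $G$. The same holds after reflection, so the restriction of $K$ to $G$ is all of $\mathbb R^G$. By compactness, the closure of $\sigma(K)$ contains a vector $\theta$ equal to $\bar Y$ on $G$.

Since $\bar Y$ is the projection of $Y$ onto $[-1,1]^n$, and $\hat g_\sigma$ fits at least as well as $\theta$,

$$\|\hat g_\sigma-\bar Y\|_n^2\le\|Y-\hat g_\sigma\|_n^2-\|Y-\bar Y\|_n^2\le\frac1n\sum_{i\notin G}(|\xi_i|+2)^2.$$

The right side has expectation $o(1)$.

(b) We have $\|\hat g_\sigma-g\|_n^2\le2\langle\xi,\hat g_\sigma-g\rangle_n$. It therefore suffices to show that $\mathbb E\sup_f\langle\xi,f\rangle_n\to0$, where $f$ ranges over all nondecreasing functions with values in $[-1,1]$. An increasing change of each coordinate lets us take the inputs to have the standard Gaussian distribution $\gamma$.

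Divide $\mathbb R^d$ into cubes of side $h=1/(\sqrt d\log d)$. Merge those that miss the ball $\{|x|\le2\sqrt d\}$ into one cell, which has measure $o(1)$. The number of cells is then $M\le(C\sqrt d\log d)^d=o(n)$.

Let $\omega_B\le2$ be the oscillation of $f$ on cell $B$. If $B$ is a cube, then $\omega_B\le f(x+h\mathbf1)-f(x-h\mathbf1)$ for all $x\in B$. The translates of $\gamma$ by $\pm h\mathbf1$ are within total variation distance $h\sqrt d$. Hence

$$\sum_B\omega_B\gamma(B)\le2h\sqrt d+o(1)=o(1),$$

uniformly in $f$. Comparing $f$ with one of its values in each cell gives

$$\langle\xi,f\rangle_n\le\sum_B|P_n(\xi1_B)|+2\sum_B\big|P_n(|\xi|1_B)-\gamma(B)\mathbb E|\xi_1|\big|+s\sum_B\omega_B\gamma(B).$$

The first two terms do not depend on $f$. Their total expectation is at most $3s\sum_B\sqrt{\gamma(B)/n}\le3s\sqrt{M/n}\to0$. $\blacksquare$

## Appendix C: Pure Noise Uses $\Theta(\log^d n)$ Degrees of Freedom

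From here on, $d$ is fixed, $n$ is sufficiently large, and constants may depend on $d$ and $s$.

**Theorem 3.** *If $g$ is constant, then $c\log^dn\le nR(g)\le C\log^dn$.*

Halfspaces cut out $O(m^d)$ subsets of any $m$ points. By Haussler's packing lemma (Matoušek, 1999, Lemma 5.14), their indicators therefore have covering numbers $O(\epsilon^{-2d})$ in every empirical $L^2$ norm. Dudley's entropy bound and Gaussian concentration then give, for any set $U$ determined by the inputs,

$$\mathbb E\max_H\langle\xi,1_{H\cap U}\rangle_n^2\le C\,\mathbb EP_n(U)/n.\tag{C1}$$

**Proof.** Since $K$ is invariant under adding constants, we may take $g=0$.

*Step 1: types of caps.* Caps of volume zero lie in the boundary of $Q$ and almost surely contain no data. In the coordinates $y=\mathbf1-x$, any other upper cap is $\{w\cdot y\le b\}$ or $\{w\cdot y<b\}$ with $b>0$. Define its *type* $\ell\in\{0,1,\dots\}^d$ by

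$$2^{-\ell_k-1}<\min(1,b/w_k)\le2^{-\ell_k}.$$

The cap then contains the first of the following boxes and lies in the second:

$$B'_\ell=\{y_k\le2^{-\ell_k}/(2d)\text{ for all }k\},\qquad B_\ell=\{y_k\le2^{-\ell_k}\text{ for all }k\}.$$

Lower caps receive a separate set of types by reflection. We write $\tau$ for a type of either kind and put $p_\tau=\mu(B_\tau)$. At most $2(j+1)^{d-1}$ types have $p_\tau=2^{-j}$.

Call $\tau$ *good* if $p_\tau\ge1/n$ and $P_n(B'_\tau)\ge\mu(B'_\tau)/2$. Let $E$ now be the union of $B_\tau$ over all other types. Conditioning on $X_1$ and applying Chernoff's bound to the remaining points gives

$$\mathbb EP_n(E)=\Pr(X_1\in E)\le C\sum_\tau p_\tau e^{-cnp_\tau}\le C(\log n)^{d-1}/n.$$

Put

$$Z_\tau=p_\tau^{-1/2}\max_H|\langle\xi,1_{(H\cap B_\tau)\setminus E}\rangle_n|,\qquad Z^2=\sum_{p_\tau\ge1/n}Z_\tau^2.$$

Eq. C1 gives $\mathbb EZ^2\le C\log^dn/n$.

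*Step 2: controlling the weights.* Let $Q_+=[\frac12,1]^d$ and $Q_-=[0,\frac12]^d$. Let $\Omega$ be the event that each contains at least half its expected number of points. It fails with probability at most $2e^{-cn}$.

For later use, consider any function $g_0$ with $|g_0|\le V$, and put $r=\|F-g_0\|_n$. In Eq. 3, $F_-$ vanishes on $Q_+$ and $F_+$ vanishes on $Q_-$. Hence $F\ge F(o)$ on $Q_+$ and $F\le F(o)$ on $Q_-$. On $\Omega$, it follows that

$$|F(o)|\le V+Cr,\qquad\big\|\max(F_\pm-2V,0)\,1_{Q_\pm}\big\|_n\le Cr.\tag{C2}$$

The second bound uses the first and the inequality $F_\pm\le|F-g_0|+V+|F(o)|$ on $Q_\pm$.

Let $A_\tau$ be the mass that $\nu_\pm$ gives to type $\tau$. All terms of $F_+$ are nonnegative, so $F_+^2\ge\sum A_\tau^21_{B'_\tau}$, summed over upper types. The same holds for $F_-$ and lower types. Eq. C2 with $g_0=0$ and $V=0$ therefore gives

$$F(o)^2+\sum_{\tau\text{ good}}A_\tau^2p_\tau\le C\|F\|_n^2.$$

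*Step 3: the upper bound.* Only good types are active outside $E$. Thus, on $\Omega$,

$$\begin{aligned}\langle\xi,F\rangle_n&\le\|\xi1_E\|_n\|F\|_n+|F(o)|\,|\langle\xi,1_{Q\setminus E}\rangle_n|+\sum_{\tau\text{ good}}A_\tau\sqrt{p_\tau}\,Z_\tau\\&\le C\big(\|\xi1_E\|_n+|\langle\xi,1_{Q\setminus E}\rangle_n|+Z\big)\|F\|_n.\end{aligned}$$

Taking $F=\Pi\xi$, and using $\|\Pi\xi\|_n\le\|\xi\|_n$ outside $\Omega$, gives $R(0)\le C\log^dn/n$.

*Step 4: the lower bound.* There are $M\ge c\log^dn$ upper types with $p_\ell\ge1/n$. For each, let $H_\ell=\{\sum_k2^{\ell_k}y_k\le1\}$. This upper halfspace lies in $B_\ell$ and has volume $p_\ell/d!$.

Let $F$ be the sum of $p_\ell^{-1/2}1_{H_\ell}$ over those $\ell$ with $\langle\xi,1_{H_\ell}\rangle_n>0$. Since $np_\ell\ge1$, we have $\mathbb E\sqrt{P_n(H_\ell)}\ge c\sqrt{p_\ell}$. Hence $\mathbb E\langle\xi,F\rangle_n\ge cM/\sqrt n$. On the other hand,

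$$\mathbb E\|F\|_n^2\le\sum_{\ell,\ell'}\frac{\mu(B_\ell\cap B_{\ell'})}{\sqrt{p_\ell p_{\ell'}}}=\sum_{\ell,\ell'}2^{-\|\ell-\ell'\|_1/2}\le CM.$$

Eq. 2 and the Cauchy–Schwarz inequality give $R(0)\ge cM/n$. $\blacksquare$

## Appendix D: The Signs Alone Attain the Optimal Rate

**Theorem 4.** *Fix $d$ and $V>0$, and let $\rho^2=n^{-(d+1)/(2d+1)}$. The following hold for sufficiently large $n$, with constants depending on $d$, $s$ and $V$.*

*(a) $R(g)\le C\rho^2$ for all $g\in\mathcal M$ with $|g|\le V$.*

*(b) Every estimator has error at least $c\rho^2$ for some such $g$.*

*(c) If $g$ is a fixed network of the form in Eq. 1 that depends on every input, then $R(g)\ge c_g\rho^2$ for all $n\ge n_g$, where $c_g>0$.*

Let $\mathcal G$ be the class of signed mixtures of halfspace indicators with total mass at most one. Covering numbers $O(\epsilon^{-D})$ imply entropy $O(\epsilon^{-2D/(D+2)})$ for the closed convex hull (van der Vaart and Wellner, 1996, Theorem 2.6.9). So $\mathcal G$ has empirical entropy $O(\epsilon^{-2d/(d+1)})$. This remains true after multiplication by $1_U$, for any $U$ determined by the inputs.

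By Dudley's bound, the supremum of $\sqrt n\,|\langle\xi,u1_U\rangle_n|$ over $\|u1_U\|_n\le\epsilon$ has conditional mean $O(\epsilon^{1/(d+1)})$. Its conditional standard deviation is at most $s\epsilon$. Divide by $\epsilon^{1/(d+1)}$ and sum the deviations from the means over $\epsilon=2^{-j}$. This gives

$$|\langle\xi,u1_U\rangle_n|\le\Gamma n^{-1/2}\|u1_U\|_n^{1/(d+1)}\quad\text{for all }u\in\mathcal G.\tag{D1}$$

Here and below, $\Gamma$ denotes a random variable with $\mathbb E\Gamma^2\le C$ that does not depend on the function being bounded.

**Proof of Theorem 4(a).** Keep the notation of Appendix C. Let $F\in\mathcal M$, $r=\|F-g\|_n$, $q=n^{-1/(2d)}$ and $L=\log^dn$. Let $W$ be the union of the $B_\tau$ with $p_\tau<q$. Then $\mu(W)\le CqL$.

Every upper cap with $p_\tau\ge q$ contains the cube of side $q/(2d)$ at the corner $\mathbf1$. This cube has volume $cn^{-1/2}$. Add to $\Omega$ the requirement that it and its reflection each contain half their expected number of points. Then $\Omega$ fails with probability at most $Ce^{-c\sqrt n}$. On $\Omega$, Eq. C2 gives

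$$|F(o)|+\sum_{p_\tau\ge q}A_\tau\le C(1+rn^{1/4}),\qquad A_\tau\le C(1+r/\sqrt{p_\tau})\ \text{ for good }\tau.$$

Write $F-g=u+v$, where $v$ is the contribution to $F$ of the types with $p_\tau<q$. The nonconstant halfspace indicators in $g$ have total mass $g(\mathbf1)-g(\mathbf0)\le2V$. Hence $u\in B\mathcal G$ with $B=C(1+rn^{1/4})$. Now $\langle\xi,F-g\rangle_n$ splits into four parts:

- The part from $F-g$ on $E$ is at most $r\|\xi1_E\|_n\le\Gamma n^{-1/2}Lr$.
- The part from $u$ outside $W\cup E$, where $u=F-g$, is at most $\Gamma n^{-1/2}r^{1/(d+1)}B^{d/(d+1)}$ by Eq. D1.
- The part from $u$ on $W\setminus E$ is at most $\Gamma n^{-1/2}B\sqrt{qL}$ by Eq. C1.
- The part from $v$ outside $E$ is at most $\sum A_\tau\sqrt{p_\tau}Z_\tau$, summed over good types with $p_\tau<q$. This is at most $\Gamma n^{-1/2}L(\sqrt q+r)$.

Their sum is at most

$$\Gamma n^{-1/2}\big(r^{1/(d+1)}+rn^{d/(4d+4)}+Lrn^{(d-1)/(4d)}+Ln^{-1/(4d)}\big).$$

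Note that $\rho=n^{-1/2+d/(4d+2)}$ and $\rho^2=n^{-1/2-1/(4d+2)}=n^{-1/2}\rho^{1/(d+1)}$. Both $d/(4d+4)$ and $(d-1)/(4d)$ are less than $d/(4d+2)$. With $t=r/\rho$, we therefore have on $\Omega$

$$\langle\xi,F-g\rangle_n\le\Gamma\rho^2\big(t^{1/(d+1)}+\eta_n(1+t)\big),\tag{D2}$$

where $\eta_n\to0$ is deterministic. For $F=\hat g$, Eq. 2 gives $t^2\le2\Gamma(1+t)$, so $t^2\le C(1+\Gamma^2)$. The complement of $\Omega$ contributes $o(\rho^2)$ to $R(g)$. $\blacksquare$

**Lemma 2.** *There are deterministic functions $u_1,\dots,u_N$, with $\log N\ge cn\rho^2$, such that $|u_i|\le1$ and $\sum_kx_k+u_i\in\mathcal M$. With probability tending to one, $\|u_i\|_n\le C\rho$ and $\|u_i-u_{i'}\|_n\ge c\rho$ for all $i\ne i'$.*

**Proof.** Let $m=\lceil n^{1/(2d+1)}\rceil$. Choose a nonzero smooth $\Psi$ supported in $(0,1)$ such that $\psi=\Psi^{(d)}$ satisfies $|\psi|,|\psi'|\le1$. For a large constant $\beta$, take the $N_0$ directions

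$$w_j=(1,\beta j/m),\qquad j\in\{0,\dots,\lfloor m/\beta\rfloor\}^{d-1}.$$

For $0\le k<\lfloor m/8\rfloor$ and coefficients $|\alpha_{jk}|\le1$, define

$$\phi_{jk}(x)=\psi\big(m\,w_j\cdot(x-o)-k\big),\qquad v_j=\sum_k\alpha_{jk}\phi_{jk},\qquad u_\alpha=\frac1{mN_0}\sum_jv_j.$$

For each $j$, the $\phi_{jk}$ have disjoint supports. So $|u_\alpha|\le1$, and $w_j\cdot x+v_j/m$ is a nondecreasing function of $w_j\cdot x$. Adding $(\mathbf1-w_j)\cdot x$ and averaging over $j$ shows that $\sum_kx_k+u_\alpha\in\mathcal M$.

For $j\ne j'$, choose a coordinate $i$ in which $w_j$ and $w_{j'}$ differ most. Let $e=e_i-w_{j,i}e_1$, where $e_i$ is the $i$th coordinate vector. Then $w_j\cdot e=0$ and $|m\,w_{j'}\cdot e|=\beta\|j-j'\|_\infty$. For a smooth compactly supported $\chi$, integrating by parts $d$ times along $e$ gives

$$\Big|\int\chi v_jv_{j'}\,dx\Big|\le C_\chi\big(\beta\|j-j'\|_\infty\big)^{-d}.$$

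The indices lie in $\mathbb Z^{d-1}$, so these terms sum to at most $C_\chi N_0\beta^{-d}$.

Taking $\chi\ge1_Q$ gives $\|\sum_jv_j\|^2_{L^2(\mu)}\le CN_0$. Next take $1_{[1/8,7/8]^d}\le\chi\le1_Q$. Restricting $x_2,\dots,x_d$ to within $1/(8d)$ of $1/2$ and integrating over $x_1$ gives $\int\chi\phi_{jk}^2\,dx\ge c/m$, with $c$ independent of $\beta$. Fix $\beta$ large. Then $\|\sum_jv_j\|_{L^2(\mu)}^2\ge cN_0$ whenever at least one eighth of the coefficients equal $\pm1$. In that case $\|u_\alpha\|^2_{L^2(\mu)}$ has order $m^{-d-1}$, which is the order of $\rho^2$.

Let $M=N_0\lfloor m/8\rfloor$, which has the order of $n\rho^2$. The Varshamov–Gilbert bound supplies at least $2^{M/8}$ vectors in $\{0,1\}^M$, any two of which differ in at least $M/8$ places. These define the $u_i$.

It remains to pass to the sample. At most $N_0$ of the $\phi_{jk}$ are nonzero at any point. Their empirical and population Gram matrices therefore differ by a matrix $\Delta$ whose Frobenius norm satisfies $\mathbb E\|\Delta\|_F^2\le N_0^2/n$. Uniformly in $\alpha$,

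$$\big|\|u_\alpha\|_n^2-\|u_\alpha\|^2_{L^2(\mu)}\big|\le\frac{\|\Delta\|_F}{mN_0}.$$

The right side has expectation at most $1/(m\sqrt n)=o(\rho^2)$. $\blacksquare$

**Proof of Theorem 4(b) and (c).** Let $g$ be a network as in (c). Each of its units remains nondecreasing on $Q$ after a small positive multiple of $w_j\cdot x$ is subtracted. Since every input occurs, $g-a\sum_kx_k\in\mathcal M$ for all small $a>0$. Hence $g+au_i\in\mathcal M$ for every $i$. Condition on inputs for which the bounds of Lemma 2 hold.

For (b), choose $g$ with $|g|\le V/2$ and take $a\le V/2$. The functions $g+au_i$ are separated by $ca\rho$ in $\|\cdot\|_n$. The Kullback–Leibler divergences between their data distributions are at most $Ca^2n\rho^2$, which is less than $(\log N)/10$ for small $a$. By Fano's inequality, the error of any estimator, averaged over $i$, is at least $c\rho^2$. Averaging over the inputs proves (b).

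For (c), $\hat g$ fits at least as well as each $g+au_i$. Therefore

$$2\langle\xi,\hat g-g\rangle_n\ge\max_i\big(2a\langle\xi,u_i\rangle_n-a^2\|u_i\|_n^2\big).$$

By Sudakov's inequality, the conditional mean of $\max_i\langle\xi,u_i\rangle_n$ is at least $c\rho\sqrt{(\log N)/n}\ge c\rho^2$. The left side is nonnegative for all inputs, by Eq. 2. Choosing $a$ small thus gives $\mathbb E\langle\xi,\hat g-g\rangle_n\ge c_g\rho^2$.

Now take expectations in Eq. D2 with $F=\hat g$, using Eq. 2 outside $\Omega$. Part (a) and the Cauchy–Schwarz and Jensen inequalities give

$$c_g\le C\big(R(g)/\rho^2\big)^{1/(2d+2)}+o(1).$$

Hence $R(g)/\rho^2$ is bounded away from zero. $\blacksquare$
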